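# ESTIMATING A FRONTIER FROM AN ARBITRARY STATIONARY POINT PROCESS: ROLLING BALLS, CURVATURE AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

## ESTIMATION D'UNE FRONTIÈRE À PARTIR D'UN PROCESSUS PONCTUEL STATIONNAIRE QUELCONQUE

ABSTRACT. – We consider estimating the frontier of a region in $\mathbb R^d$ from those points of a stationary point process that fall inside it. No independence, mixing, ergodicity or moment condition is imposed. We ask only that a cube much wider than $\nu^{-1/d}$ be unlikely to be empty. At a randomly chosen point where a $C^2$ frontier has nonzero Gaussian curvature, the rolling-ball estimator, computed with a freely rolling ball, retains its Poisson rate $\nu^{-2/(d+1)}$. We then find the minimax rates over such processes, for frontiers with $\gamma\ge2$ derivatives and at least $k$ nonzero principal curvatures. At a random point the rate is $\nu^{-\gamma(k+1)/\{d(\gamma+k)\}}$, which is the Poisson rate exactly when $k=d-1$. At a prescribed point the rate is the same if $\gamma>k+2$. Otherwise it is $\nu^{-\gamma/(2d)}$, with an unavoidable extra factor $(\log\nu)^{\gamma/2}$ when $k=1$ and $2<\gamma\le3$. For $k=d-1$, and processes that leave no cube of side $\nu^{-1/d}$ empty, the rate in the uniform metric is $\nu^{-\gamma/(\gamma+2d-2)}$.

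*MSC:* primary 62G05; secondary 60D05, 60G55, 62C20

*Keywords:* Convex hull; Curvature; Dependent data; Frontier; Kakeya set; Minimax rate; Rotation invariance

RÉSUMÉ. – Nous déterminons les vitesses minimax d'estimation d'une frontière régulière, en un point aléatoire ou en un point fixé, à partir d'un processus ponctuel stationnaire dont on contrôle seulement la probabilité de laisser un cube vide. Ces vitesses dépendent du nombre de courbures principales non nulles.

## 1. Introduction

Hall, Park and Turlach [12] proposed estimating the frontier of a point cloud by rolling a ball of fixed radius around the cloud and joining the points on which it comes to rest. This extends the convex-hull, or DEA, estimator to frontiers that are not convex. The definition of the method makes no reference to how the cloud was generated, but its justification does. For a Poisson process of intensity $\nu$ in $\mathbb R^d$ the error is of order $\nu^{-2/(d+1)}$, much less than the spacing $\nu^{-1/d}$ between points. The gain comes from points that lie in very thin layers along the frontier, and dependence can remove those points. If the cloud is a lattice and the frontier is parallel to one of its planes, the gain is lost altogether. Observed patterns are often clustered, inhibited or periodic, so it is natural to ask how much of the theory of frontier estimation survives without the Poisson assumption.

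We answer this question for convergence rates. The cloud may come from any stationary process, and our bounds involve the process only through the probability that a cube is empty. At a randomly chosen point of nonzero Gaussian curvature, a freely rolling ball attains the Poisson rate whatever the dependence. If the process is isotropic then this holds at every point of a $C^2$ frontier, curved or not. It holds even for a deterministic cloud without large holes, provided the region is placed at random.

We also obtain matching upper and lower bounds for all orders of smoothness $\gamma\ge2$. They have three features that are absent from the Poisson theory. The exponent depends on the number of nonzero principal curvatures. The rate at a prescribed point has a transition at a critical smoothness, and for smoothness between 2 and 3 a curved frontier in the plane incurs a logarithmic factor, caused by a Kakeya-type construction. Finally, for fully curved frontiers and processes without large holes, passing from a random point to the uniform metric costs a power of $\nu$ rather than a logarithm.

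For independent or Poisson data the minimax theory is described by Korostelev and Tsybakov [18], who also discuss the failure of regular grids, and by Härdle, Park and Tsybakov [14]. The rolling-ball estimator is a version of the $\alpha$-shape of Edelsbrunner, Kirkpatrick and Seidel [10]. Rates for related estimators are given by Rodríguez Casal [19] and Aamari, Aaron and Levrard [1]. Particular dependent models have been studied, for example reflected Brownian motion by Cholaquidis et al. [6] and maximal points of Gibbsian samples by Xia and Yukich [22].

The work closest to ours concerns lattices. Hall and Raimondo [13] showed that, for local linear approximation of a curve on a planar grid, pointwise rates vary erratically with the slope while average rates are nearly optimal. Bárány and Larman [3], Bárány and Matoušek [4] and Binh and Reitzner [5] studied convex hulls of lattice points. Bárány [2] proved that a randomly placed convex body of volume $v$ misses the integer lattice with probability $O(1/v)$. These results concern a cloud with arithmetic structure, which we do not have. Our proofs adapt Roth's [20] comparison of thin and thick strips, and Kendall's [17] use of Fourier decay for randomly translated ovals. The logarithm in our upper bound is that of Córdoba's [7] Kakeya estimate, and the matching lower bound uses a digit construction of the kind found in Sawyer [21] and Keich [16].

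Section 2 describes the sampling model and the estimators. Section 3 states the results, which are proved in the appendix.

## 2. Methodology

### 2.1. Sampling model

Let $d\ge2$ and $m=d-1$. A stationary point process $\mathcal Y$ is a random, locally finite subset of $\mathbb R^d$ whose distribution is invariant under translations. It is isotropic if its distribution is also invariant under rotations. Given an unknown compact set $\mathcal S$ with frontier $\mathcal F$, we observe a finite set $\mathcal X$ such that
$$\mathcal Y\cap\mathcal S\subseteq\mathcal X\subseteq\mathcal S .$$
Our upper bounds hold however the additional points are chosen, and our lower bounds hold with $\mathcal X=\mathcal Y\cap\mathcal S$. The additional points allow for nonconstant intensity. In particular the model includes that of [12], where $\mathcal X$ is Poisson with intensity bounded below by a multiple of $\nu$ on $\mathcal S$.

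Cubes will have sides parallel to the axes. Put
$$\alpha(\mathcal Y,\varepsilon)=\Pr\{\mathcal Y\cap[0,\varepsilon)^d=\emptyset\}.$$
Fix a nonnegative function $\alpha_0$ with $\alpha_0(t)\to0$, arbitrarily slowly, as $t\to\infty$. Let $\mathsf A_\varepsilon$ be the class of stationary processes such that
$$\alpha(\mathcal Y,t\varepsilon)\le\alpha_0(t)\quad\text{for all }t\ge1. \tag{2.1}$$
Let $\mathsf N_\varepsilon\subseteq\mathsf A_\varepsilon$ consist of those for which $\alpha(\mathcal Y,\varepsilon)=0$. We write $\nu=\varepsilon^{-d}$ and let $\nu\to\infty$.

Condition (2.1) does no more than fix the scale. If $\mathcal Y_1$ is any stationary process that is almost surely nonempty, then $\varepsilon\mathcal Y_1\in\mathsf A_\varepsilon$ with $\alpha_0(t)=\alpha(\mathcal Y_1,t)$. Thus we may take $\mathcal Y_1$ to be a Gibbs, determinantal, Cox or cluster process, a randomly shifted lattice, or a quasicrystal.

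### 2.2. Rolling-ball estimator

Fix $r>0$. An open ball of radius $r$ is *empty* if it contains no point of $\mathcal X$. Its *face* is then the convex hull of the data on its surface. The estimator $\widehat{\mathcal F}$ is the union of all faces. For $r=\infty$ we take $\widehat{\mathcal F}$ to be the boundary of the convex hull of $\mathcal X$. Given $P\in\mathcal F$, let $D(P)$ be the distance from $P$ to $\widehat{\mathcal F}$ along the line normal to $\mathcal F$ at $P$.

For a Poisson cloud the faces of dimension $d-1$ are simplices, called equilibrium faces in [12]. For a lattice they may have more than $d$ vertices. When $\mathcal X=\mathcal Y\cap\mathcal S$, stationarity implies that faces of lower dimension almost surely miss any given line, so that including them does not affect $D(P)$.

### 2.3. Polynomial envelopes

To exploit more than two derivatives we use a standard alternative. Suppose the frontier is the graph of a function $g$ on a subset of $\mathbb R^m$, with the data below it. Given a bandwidth $h$ and a point $x$, consider the polynomials $p$ of degree less than $\gamma$ such that $p(s)\ge y$ for all $(s,y)\in\mathcal X$ with $s\in x+[-h,h]^m$. Choose one whose integral over this cube is least, and put $\hat g(x)=p(x)$. If there is no minimiser, put $\hat g(x)=0$. Estimators of this type are studied by Hall, Park and Stern [11], Jirak, Meister and Reiß [15] and Drees, Neumeyer and Selk [9].

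### 2.4. Role of curvature

The following heuristic is not used in the proofs. Both estimators are accurate if layers of width $h$ and thickness $\delta\approx h^\gamma$, lying just inside the frontier, contain data. Two points can belong to the same layer only if the segment joining them is nearly tangent to $\mathcal F$. If the normal varies in all directions as we move along $\mathcal F$, no arrangement of the points can make this coincidence much more frequent than it is for a Poisson process. A typical layer is then occupied once $h^m\delta$ is large relative to $\varepsilon^d$.

If the normal varies in only $k$ directions, the cloud may repeat itself in the others, and we need $h^k\delta$ to be large relative to $\varepsilon^{k+1}$. At a prescribed point the only variation of the normal is that within the layer itself. To benefit from it we need the frontier to bend through more than one spacing, that is, $h^2$ to be large relative to $\varepsilon$.

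## 3. Theoretical properties

For the rolling-ball estimator we assume that:

$\mathcal S$ is a compact region bounded by a $C^2$ hypersurface $\mathcal F$. Either $r<\infty$ and, for some $r'>r$, each open ball of radius $r'$ that is tangent to $\mathcal F$ on the outside is disjoint from $\mathcal S$; or $r=\infty$ and $\mathcal S$ is convex. (3.1)

The condition on the radius holds for all sufficiently small $r$.

THEOREM 3.1. – *Assume* (3.1).

(a) *Let $0\le k\le d-1$. Let $P$ be independent of $\mathcal Y$ and have a fixed density with respect to surface measure on $\mathcal F$, vanishing where $\mathcal F$ has fewer than $k$ nonzero principal curvatures. Then, uniformly in $\mathcal Y\in\mathsf A_\varepsilon$,*
$$D(P)=O_p\bigl(\nu^{-2(k+1)/\{d(k+2)\}}\bigr).$$
*In particular, $D(P)=O_p(\nu^{-2/(d+1)})$ when $k=d-1$.*

(b) *There are constants $C,t_0>0$, depending only on $\mathcal S$, $r$ and $r'$, such that for every stationary and isotropic $\mathcal Y$, every $P\in\mathcal F$, every $\varepsilon>0$ and every $t\in(0,t_0]$,*
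$$\Pr\{D(P)>t\}\le C\bigl\{\alpha(\mathcal Y,\varepsilon)+\varepsilon^d\,t^{-(d+1)/2}\bigr\}.$$

Because the estimator is equivariant under rigid motions, part (b) has a consequence in which the cloud is not random at all.

COROLLARY 3.2. – *Assume* (3.1). *Let $\mathcal Y_0$ be any fixed, locally finite set that meets every translate of $[0,\varepsilon)^d$. Move $\mathcal S$, and with it a point $P\in\mathcal F$, by a uniform random rotation followed by an independent uniform shift in $[0,1]^d$. Observe the points of $\mathcal Y_0$ in the moved set. Then $E\{D(P)\}\le C\nu^{-2/(d+1)}$ for all $\nu\ge\nu_0$, where $C$ and $\nu_0$ depend on neither $\mathcal Y_0$ nor $P$.*

We turn to minimax rates. Fix $\gamma\ge2$ and $0\le k\le m$, and write $x=(x_1,x_2)\in\mathbb R^k\times\mathbb R^{m-k}$. Fix an invertible symmetric $k\times k$ matrix $H$, and let $\sigma$ be the least absolute value of its eigenvalues. Let $\mathsf G=\mathsf G(\gamma,k)$ be the class of functions $g$ on $[-3,3]^m$ with the following two properties. First, the derivatives of orders $0,\ldots,\lfloor\gamma\rfloor$ are continuous and bounded by $M$, and if $\gamma$ is not an integer then those of order $\lfloor\gamma\rfloor$ are Hölder continuous with exponent $\gamma-\lfloor\gamma\rfloor$ and constant $M$. Secondly, in operator norm,
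$$\|\nabla_1^2g(x)-H\|\le\sigma/2\quad\text{for all }x, \tag{3.2}$$
where $\nabla_1^2$ is the Hessian with respect to $x_1$. For $k=0$ condition (3.2) is void.

We take $M\ge1$ so large that $g_0(x)=\frac12x_1^{\mathrm T}Hx_1$ has the first property with $M/2$ in place of $M$. Condition (3.2) holds, in suitable coordinates, near any point with at least $k$ nonzero principal curvatures. Since $H$ may be indefinite, saddles are allowed. The region associated with $g$ is
$$\mathcal S=\{(x,y):x\in[-3,3]^m,\ -2M\le y\le g(x)\}.$$

Let $U$ be uniform on $[-1,1]^m$ and independent of $\mathcal Y$ and the data. We consider the error at a random point, the error at a prescribed point, and the uniform error:
$$\Delta_1=|\hat g(U)-g(U)|,\qquad\Delta_2=|\hat g(0)-g(0)|,\qquad\Delta_3=\sup_{x\in[-1,1]^m}|\hat g(x)-g(x)|.$$
We call $\rho_\varepsilon$ the *minimax rate* for $\Delta$, over a class of pairs $(g,\mathcal Y)$, if two conditions hold. For each $\eta>0$ there are estimators, and a constant $t$, such that $\sup\Pr(\Delta>t\rho_\varepsilon)\le\eta$ for all small $\varepsilon$. For some $c>0$ and all small $\varepsilon$, every estimator satisfies $\sup\Pr(\Delta>c\rho_\varepsilon)\ge c$. The suprema are over the class. Put
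$$h_1=\varepsilon^{(k+1)/(\gamma+k)},\qquad
h_2=\begin{cases}\{\varepsilon\log(1/\varepsilon)\}^{1/2}&\text{if }k=1\text{ and }\gamma>2,\\ \varepsilon^{1/2}&\text{otherwise,}\end{cases}\qquad
h_3=\varepsilon^{d/(\gamma+2m)}.$$

THEOREM 3.3. – *Let $d\ge2$, $\gamma\ge2$ and $0\le k\le d-1$.*

(a) *The minimax rate for $\Delta_1$, over either $\mathsf G\times\mathsf A_\varepsilon$ or $\mathsf G\times\mathsf N_\varepsilon$, is $h_1^\gamma$. If $k=d-1$, the lower bound holds separately for every stationary process of intensity at most $\nu$.*

(b) *The minimax rate for $\Delta_2$, over either of these classes, is $\max(h_1,h_2)^\gamma$.*

(c) *If $k=d-1$, the minimax rate for $\Delta_3$ over $\mathsf G\times\mathsf N_\varepsilon$ is $h_3^\gamma$.*

*In each case the rate is attained by a polynomial envelope.*

Table 1 sets out the fully curved case. By part (a), at a random point no stationary process of intensity $\nu$ has a better rate than the Poisson process, and none in $\mathsf A_\varepsilon$ has a worse one. By part (b), the Poisson rate is attainable at a prescribed point, whatever the dependence, once $\gamma>d+1$. For every $k$, the exponent in Theorem 3.1(a) is the minimax exponent for $\gamma=2$.

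Table 1
Minimax rates for frontiers with nonzero Gaussian curvature. In the last row the stationary processes are those in $\mathsf N_\varepsilon$.

| Error | Poisson data | Stationary data |
|---|---|---|
| Random point | $\nu^{-\gamma/(\gamma+d-1)}$ | $\nu^{-\gamma/(\gamma+d-1)}$ |
| Prescribed point, $\gamma>d+1$ | $\nu^{-\gamma/(\gamma+d-1)}$ | $\nu^{-\gamma/(\gamma+d-1)}$ |
| Prescribed point, $d=2$ and $2<\gamma\le3$ | $\nu^{-\gamma/(\gamma+1)}$ | $\nu^{-\gamma/4}(\log\nu)^{\gamma/2}$ |
| Prescribed point, remaining cases | $\nu^{-\gamma/(\gamma+d-1)}$ | $\nu^{-\gamma/(2d)}$ |
| Uniform | $(\nu/\log\nu)^{-\gamma/(\gamma+d-1)}$ | $\nu^{-\gamma/(\gamma+2d-2)}$ |

The least favourable processes have exactly one point in every translate of $[0,\varepsilon)^d$, so the slower rates are due neither to clustering nor to a shortage of data. Two of them change their form with $\nu$, as a minimax statement permits. Our bandwidths depend on $\varepsilon$, $\gamma$ and $k$, and in part (b) on the level $\eta$. We do not treat empirical bandwidth choice, limit distributions, or the uniform error when $k<d-1$.

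## Appendix A

Throughout, $C$ and $c$ are positive constants that may change from line to line and depend on neither $\mathcal Y$ nor $\varepsilon$. For a cube $Q\subset\mathbb R^m$ and a function $G$ on $Q$, define the *layer*
$$\Lambda(Q,G,\delta)=\{(s,y):s\in Q,\ 0\le G(s)-y\le\delta\}.$$

### A.1. Probability that a layer is empty

All the upper bounds follow from the next result.

PROPOSITION A.1. – *Given the class $\mathsf G(\gamma,k)$ and $B\ge1$, there are positive constants $C,C_1,h_0,\beta$ with the following property. Let $g\in\mathsf G$, let $\mathcal Y$ be stationary, let $\varepsilon>0$ and put $\alpha=\alpha(\mathcal Y,\varepsilon)$. Suppose $C_1h^\gamma\le\delta\le h\le h_0$, and let $Q\subseteq[-Bh,Bh]^m$ be a cube of side $h$. For $x\in[-2,2]^m$ let $\pi(x)$ be the probability that $\mathcal Y$ misses $\Lambda(x+Q,g,\delta)$, and let $\bar\pi=\int_{[-2,2]^m}\pi(x)\,dx$. Then*
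$$\pi(x)\le\alpha+C\varepsilon/\delta, \tag{A.1}$$
$$\bar\pi\le C\Bigl\{\alpha+\frac{\varepsilon^{k+1}}{h^k\delta}+\Bigl(\frac\varepsilon h\Bigr)^\beta\Bigr\}. \tag{A.2}$$
*If $\gamma>2$ and $k\ge1$ then*
$$\pi(0)\le C\Bigl\{\alpha+\frac{\varepsilon^{k+1}}{h^k\delta}+\Bigl(\frac\varepsilon{h^2}\Bigr)^\beta+1_{\{k=1\}}\frac{\varepsilon}{h^2}\log\frac1h\Bigr\}. \tag{A.3}$$
*If $k=m$ then*
$$\bar\pi\le C\Bigl(\alpha+\frac{\varepsilon^d}{h^m\delta}\Bigr). \tag{A.4}$$

If $\varepsilon/\delta$ is less than a small constant then the layer contains a cube of side $\varepsilon$. This proves (A.1), and hence (A.2) for $k=0$.

For the other bounds we replace $\mathcal Y$ by an evenly spread random measure. Partition $\mathbb R^d$ into half-open cubes of side $\varepsilon$, the grid being shifted uniformly at random and independently of everything else. From each cube select the lexicographically first point of $\mathcal Y$. If there is none, select the centre of the cube and call it a *dummy*. Let $\mu$ place mass $\varepsilon^d$ at each selected point. Then $\mu$ is stationary with unit intensity, and its dummy part has intensity $\alpha$.

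Let $f$ be a probability density supported in a set $\Lambda$, and suppose $f^*$ is a function for which $\mu(f^*)\ge\frac12$ with probability 1. If $\mathcal Y$ misses $\Lambda$ then only dummies contribute to $\mu(f)$. By Markov's inequality their contribution exceeds $\frac14$ with probability at most $4\alpha$. Hence
$$\Pr(\mathcal Y\cap\Lambda=\emptyset)\le4\alpha+16\,E\{\mu(f-f^*)^2\}. \tag{A.5}$$
This remains true if $\Lambda$, $f$ and $f^*$ are random, and independent of $\mathcal Y$ and the grid.

LEMMA A.2. – *Let $k\ge1$, $A\ge1$, $0<\beta\le\frac12$ and $0<L\le1$. Let $G$ be a random function on a cube $Q$ of side $h$, independent of $\mathcal Y$. Suppose that:*

(i) *for some nonrandom $\theta_0$ with $|\theta_0|\le A$, the function $G(s)-\theta_0\cdot s$ has Lipschitz constant at most $AL$;*

(ii) *whenever $s,s+z\in Q$ and $|z_1|>A|z_2|$, the variable $\{G(s+z)-G(s)\}/(L|z_1|)$ has a density $p$ satisfying*
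$$|p(v)-p(v')|\le A\min\{1,\ |v-v'|+|z_2|/|z_1|\}^\beta .$$

*Then, with $C$ depending only on $A$ and $d$,*
$$\Pr\{\mathcal Y\cap\Lambda(Q,G,\delta)=\emptyset\}\le C\Bigl\{\alpha+\frac{\varepsilon^{k+1}}{h^k\delta}+\Bigl(\frac{\varepsilon}{hL}\Bigr)^\beta+1_{\{k=1\}}\frac{\varepsilon}{hL}\log\frac1L\Bigr\}.$$

*Proof.* We may assume that $\varepsilon/(hL)$ is less than a small constant. Put $w=R\varepsilon$, where $R$ depends on $A$ and $d$ and is so large that the grid cubes contained in $\Lambda(Q,G,w)$ fill at least half its volume. We may also assume $\delta\le w$, since the bound for $\delta=w$ implies the bound for larger $\delta$. Apply (A.5) with $f$ and $f^*$ the uniform densities on the layers of thicknesses $\delta$ and $w$.

Cut $Q$ into congruent boxes $T$ whose first $k$ sides have length $h$, and whose other sides have length between $\varepsilon/2$ and $\varepsilon$. Then $f-f^*$ is the average of the functions
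$$F_T(s,y)=|T|^{-1}1_T(s)\,\chi\{G(s)-y\},\qquad\chi=\delta^{-1}1_{[0,\delta]}-w^{-1}1_{[0,w]}.$$
By convexity it suffices to bound $E\{\mu(F_T)^2\}$ for each $T$.

Let $\Gamma(\cdot)=E\int_{[0,1)^d}\mu(u+\cdot)\,\mu(du)$ be the reduced second moment measure of $\mu$. It gives mass at most $C\varepsilon^d$ to every cube of side $\varepsilon$. Put $\kappa(v)=\int\chi(a)\chi(a+v)\,da$. This function vanishes outside $[-w,w]$, and
$$\int\kappa=0,\qquad\int|\kappa|\le4,\qquad|\kappa|\le\int\chi^2\le\delta^{-1}.$$
By stationarity, $E\{\mu(F_T)^2\}=\int\mathcal K\,d\Gamma$, where for $z\in\mathbb R^m$ and $t\in\mathbb R$,
$$\mathcal K(z,t)=|T|^{-2}\int_{T\cap(T-z)}E\,\kappa\{G(s+z)-G(s)-t\}\,ds .$$
By (i), the kernel $\mathcal K$ vanishes unless
$$|z_1|\le\sqrt m\,h,\qquad|z_2|\le\sqrt m\,\varepsilon,\qquad|t-\theta_0\cdot z|\le w+AL|z|. \tag{A.6}$$

The part of (A.6) where $|z_1|\le A\sqrt m\,\varepsilon$ is covered by a bounded number of cubes of side $\varepsilon$. Its contribution is at most $C\varepsilon^d/(|T|\delta)\le C\varepsilon^{k+1}/(h^k\delta)$.

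In the remaining part (ii) applies. Suppose $j\varepsilon\le|z_1|<(j+1)\varepsilon$, where $j\ge1$, and put $l=L|z_1|$. Since $\int\kappa=0$,
$$\bigl|E\,\kappa\{G(s+z)-G(s)-t\}\bigr|
=\frac1l\,\Bigl|\int\kappa(a)\Bigl\{p\Bigl(\frac{t+a}l\Bigr)-p\Bigl(\frac tl\Bigr)\Bigr\}da\Bigr|
\le\frac{C}{Lj\varepsilon}\min\{1,(Lj)^{-\beta}\}.$$
The corresponding part of (A.6) is covered by at most $Cj^{k-1}(1+Lj)$ cubes of side $\varepsilon$. As $\varepsilon^m/|T|\le C(\varepsilon/h)^k$, the total contribution is at most
$$C\Bigl(\frac\varepsilon h\Bigr)^k\Bigl\{L^{-1}\sum_{1\le j\le1/L}j^{k-2}+L^{-\beta}\sum_{1/L<j\le Ch/\varepsilon}j^{k-1-\beta}\Bigr\}.$$
The second sum contributes at most $C\{\varepsilon/(hL)\}^\beta$. The first contributes at most $C\{\varepsilon/(hL)\}^k$ if $k\ge2$, and at most $C\{\varepsilon/(hL)\}\{1+\log(1/L)\}$ if $k=1$. The lemma follows. ∎

To verify (ii) we use the following change of variables. Let $u$ have a $C^1$ density $b$ supported in the interior of a cube. Let $\varphi$ be Lipschitz on that cube, with derivative $\partial_e\varphi\ge c>0$ in the direction of a unit vector $e$. Then $\varphi(u)$ has density
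$$p(v)=\int_{e^\perp}\frac{b}{\partial_e\varphi}\{u(a,v)\}\,da . \tag{A.7}$$
Here $u(a,v)$ is the point of the cube, on the line $a+\mathbb Re$, at which $\varphi=v$. The integrand is zero if there is no such point. The function $v\mapsto u(a,v)$ has Lipschitz constant at most $1/c$, and the integrand vanishes near the ends of the interval on which that function is defined.

*Proof of* (A.2) *and* (A.3) *when $\gamma>2$ and $k\ge1$.* Fix a $C^1$ density $b$ that is supported in $(-\frac52,\frac52)^m$ and bounded away from zero on $[-2,2]^m$. Let $u$ have density $b$, let $h/10\le L\le1$, and put $G(s)=g(Lu+s)$. Condition (i) holds with $\theta_0=\nabla g(0)$ and $A$ large. The variable in (ii) is $\varphi(u)$, where
$$\nabla\varphi(u)=\frac1{|z_1|}\int_0^1\nabla^2g(Lu+s+\tau z)\,z\,d\tau .$$
Take $e=(Hz_1/|Hz_1|,0)$. By (3.2), $\partial_e\varphi\ge\sigma/2-C|z_2|/|z_1|\ge\sigma/4$ if $A$ is large. Also, $\partial_e\varphi$ is Hölder continuous with exponent $\beta=\min(\gamma-2,\frac12)$ and a uniform constant. By (A.7), $p$ is bounded and Hölder continuous with the same exponent, so (ii) holds.

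By stationarity, the probability that $\mathcal Y$ misses $\Lambda(Q,G,\delta)$ is $E\{\pi(Lu)\}$. Taking $L=1$ gives (A.2). For (A.3), take $L=h/10$ and replace $Q$ by the concentric cube $Q'$ of side $h/2$. Since $Lu+Q'\subseteq Q$, the probability bounded by the lemma is at least $\pi(0)$. ∎

*Proof of* (A.2) *when $\gamma=2$ and $k\ge1$.* The Hessians now have no common modulus of continuity, so we use tangent planes. Let $\pi_0(\theta)$ be the probability that $\mathcal Y$ misses the flat layer of thickness $\delta/2$ lying over $Q$ and under $s\mapsto\theta\cdot s$. If $C_1$ is large, $\Lambda(x+Q,g,\delta)$ contains a translate of the flat layer with $\theta=\nabla g(x)$. Thus $\pi(x)\le\pi_0\{\nabla g(x)\}$.

Fix $x_2$. By (3.2), the map $x_1\mapsto\theta_1=\nabla_1g(x)$ multiplies distances by at least $\sigma/2$. It therefore carries Lebesgue measure to a measure with bounded density on $[-M,M]^k$. Moreover $\nabla_2g(x)=\Theta(\theta_1)$, where $\Theta$ is bounded and Lipschitz, uniformly in $g$ and $x_2$. Extend $\Theta$ to $\mathbb R^k$ with these properties. Let $u$ have a fixed, compactly supported $C^1$ density on $\mathbb R^k$ that is bounded away from zero on $[-M,M]^k$. Then
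$$\int_{[-2,2]^k}\pi(x)\,dx_1\le C\,E\,\pi_0\{u,\Theta(u)\}.$$

Apply Lemma A.2 to $G(s)=u\cdot s_1+\Theta(u)\cdot s_2$, with $L=1$ and $\theta_0=0$. Put $e=z_1/|z_1|$. The variable in (ii) is $\varphi(u)=u\cdot e+\Theta(u)\cdot z_2/|z_1|$, and both the supremum and the Lipschitz constant of its second term are at most $C|z_2|/|z_1|$. If $A$ is large, (A.7) shows that a version of $p$ is uniformly within $C|z_2|/|z_1|$ of the density of $u\cdot e$. The latter is bounded and Lipschitz, so (ii) holds with $\beta=\frac12$. Integrating the resulting bound over $x_2$ gives (A.2). ∎

*Proof of* (A.4). The term $(\varepsilon/h)^\beta$ in (A.2) is too large for the uniform metric, and we remove it by Fourier analysis. The measure $\mu$ has a spectral measure $\zeta$, such that $E|\mu(f)|^2=\int|\hat f|^2\,d\zeta$ for all Schwartz functions $f$; see [8, Chapter 8]. Given any cube of side $1/\varepsilon$, a suitable modulated Gaussian function of width $\varepsilon$ has $|\hat f|\ge1$ on that cube, while $|\mu(f)|\le C$ with probability 1. Hence
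$$\zeta\ \text{ gives mass at most }C\text{ to every cube of side }1/\varepsilon. \tag{A.8}$$

Let $\phi$ be a real, even Schwartz function with $0\le\hat\phi\le1$ and $\hat\phi=1$ on the unit ball. Put $\phi_w=w^{-d}\phi(\cdot/w)$, where $w=R\varepsilon$. The mean value theorem, applied on each grid cube, gives $|\mu*\phi_w-1|\le C/R$ everywhere. Fix $R$ so that this is at most $\frac12$. Then (A.5) applies with $f^*=f*\phi_w$. So, for any smooth density $f_x$ supported in $\Lambda(x+Q,g,\delta)$,
$$\pi(x)\le4\alpha+16\int_{|\xi|\ge1/w}|\hat f_x(\xi)|^2\,\zeta(d\xi). \tag{A.9}$$

Let $p_x$ be the Taylor polynomial of $g$ at $x$, of degree $\lfloor\gamma\rfloor$. Let $a$ be a translate of a fixed smooth density, supported in $Q/h$, and let $\psi$ be a smooth density supported in $[\frac13,\frac23]$. Define
$$f_x(x+hu,y)=h^{-m}a(u)\,\delta^{-1}\psi\bigl[\{p_x(x+hu)-y\}/\delta\bigr].$$
This is supported in the layer if $C_1$ is large. Write $p_x(x+hu)=g(x)+h\nabla g(x)\cdot u+h^2q(u)$. The polynomial $q$ has bounded coefficients, and $\|\nabla^2q-H\|\le3\sigma/4$ on $[-B,B]^m$ if $h_0$ is small. For $\xi=(\xi',\xi_d)$ we have $|\hat f_x(\xi)|=|\hat\psi(\delta\xi_d)|\,|I|$, where
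$$I=\int a(u)\,e^{-i\{\eta\cdot u+\tau q(u)\}}\,du,\qquad\eta=h\{\xi'+\xi_d\nabla g(x)\},\qquad\tau=h^2\xi_d .$$
Uniformly in $q$,
$$|I|^2\le C(1+|\tau|)^{-m},\qquad\text{and}\qquad|I|\le C(1+|\eta|)^{-m-1}\ \text{ if }|\eta|\ge C_2|\tau|, \tag{A.10}$$
for a large constant $C_2$. The second bound follows from repeated integration by parts. For the first, write $|I|^2$ as an integral over pairs $(u,u+v)$. For fixed $v$, the gradient of the phase in $u$ has length at least $\sigma|\tau||v|/4$, and all derivatives of the phase are $O(|\tau||v|)$. Integration by parts bounds the integral in $u$ by $C(1+|\tau||v|)^{-m-1}$, and we then integrate over the bounded range of $v$.

We claim that
$$\int_{[-2,2]^m}|\hat f_x(\xi)|^2\,dx\le C(h|\xi|)^{-m}(1+\delta|\xi|)^{-2}. \tag{A.11}$$
Suppose first that $|\xi'|\le2\sqrt m\,M|\xi_d|$. By (A.10), $|I|^2$ is bounded by a function of $(\eta,\tau)$ whose integral in $\eta$ is at most $C$. By (3.2), the map $x\mapsto\eta$ is one-to-one, with Jacobian at least $c(h|\xi|)^m$ in absolute value. Since $|\hat\psi(\delta\xi_d)|\le C(1+\delta|\xi|)^{-1}$, (A.11) follows. In the opposite case $|\eta|\ge ch|\xi|\ge C_2|\tau|$, provided $h_0$ is small. Then (A.11) follows from the second part of (A.10) and the inequality $\delta\le h$.

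For $j\ge1$, the shell $j-1\le\varepsilon|\xi|<j$ is covered by $Cj^m$ cubes of side $1/\varepsilon$. On the part of it where $|\xi|\ge1/w$ we have $|\xi|\ge cj/\varepsilon$. Combining (A.8), (A.9) and (A.11), we obtain
$$\bar\pi\le C\alpha+C\sum_{j\ge1}j^m\Bigl(\frac{hj}\varepsilon\Bigr)^{-m}\Bigl(1+\frac{\delta j}\varepsilon\Bigr)^{-2}\le C\Bigl(\alpha+\frac{\varepsilon^d}{h^m\delta}\Bigr).\qquad∎$$

### A.2. Proofs of Theorem 3.1 and Corollary 3.2

We need a deterministic bound that does not require the data to be in general position. Take $P$ as the origin and the outward normal as the last axis, and write points of $\mathbb R^d$ as $z=(z',z_d)$.

LEMMA A.3. – *Assume* (3.1), *and let $K\ge1$. Suppose $\mathcal X$ contains points $(s_j,y_j)$ such that $|s_j|\le Kh$, $|y_j|\le Kh^2$, and the convex hull of the $s_j$ contains the ball of radius $h/K$ about the origin. Then $D(P)\le Ch^2$ whenever $h\le c$, where $C$ and $c$ depend only on $K$, $r$ and $r'$.*

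*Proof.* If $r=\infty$, the convex hull of $\mathcal X$ meets the normal line within $Kh^2$ of $P$, and $P$ is not in its interior. The result follows.

Let $r<\infty$. By (3.1), every $z\in\mathcal X$ satisfies $|z|^2\ge2r'z_d$. Let $\mathcal X_0$ be the set of data within distance $\frac12\min(r,r'-r)$ of the origin. Let $N$ be a constant, to be chosen. For $u\in\mathbb R^m$ with $|u|\le Nh$, put
$$a(u)=\max_{z\in\mathcal X_0}\bigl\{z_d+(r^2-|z'-u|^2)^{1/2}\bigr\}.$$
Let $\mathcal B(u)$ be the open ball of radius $r$ with centre $o(u)=(u,a(u))$. This ball has been lowered until it touches $\mathcal X_0$, and it contains no point of $\mathcal X_0$. The function $a$ is continuous, and
$$r-C_Nh^2\le a(u)\le(r+r')/2,$$
the lower bound coming from any one of the points $(s_j,y_j)$.

If $z\in\mathcal X$ lies in the closure of $\mathcal B(u)$, then expanding $|z-o(u)|^2\le r^2$ gives
$$\{1-a(u)/r'\}\,|z|^2\le2z'\cdot u+r^2-|o(u)|^2 . \tag{A.12}$$
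Since $r^2-|o(u)|^2\le C_Nh^2$, it follows that $|z|\le C_Nh$, and so $z\in\mathcal X_0$ if $h$ is small. Therefore $\mathcal B(u)$ is empty. The data on its surface satisfy $a(u)-r\le z_d\le|z|^2/(2r')$, so its face lies in the slab $|z_d|\le C_Nh^2$. Let $\Phi(u)$ be the projection of this face onto $\mathbb R^m$. The map $\Phi$ has nonempty, compact, convex values and a closed graph. It remains to find $u$ with $0\in\Phi(u)$.

Suppose that a data point $z$ on the surface of $\mathcal B(u)$ has $z'\cdot u\le0$. Then $|o(u)|\le r$, by (A.12). Since $(s_j,y_j)\notin\mathcal B(u)$,
$$2s_j\cdot u\le|s_j|^2+y_j^2+2r'|y_j|\le Ch^2$$
for all $j$, where $C$ does not depend on $N$. The assumption on the convex hull of the $s_j$ now gives $|u|\le CKh$. Choose $N>CK$. Then $v\cdot u>0$ whenever $|u|=Nh$ and $v\in\Phi(u)$.

Apply Kakutani's fixed point theorem to the map
$$(u,v)\mapsto\Bigl(\mathop{\rm argmin}_{|\tilde u|\le Nh}v\cdot\tilde u\Bigr)\times\Phi(u),$$
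where $|u|\le Nh$ and $v$ ranges over a large closed ball. If the fixed point had $v\ne0$ then we would have $u=-Nhv/|v|$ and $v\cdot u<0$, which is impossible. Hence $0\in\Phi(u)$. ∎

*Proof of Theorem* 3.1(a). Near any point with at least $k$ nonzero principal curvatures, a rigid motion and a dilation make $\mathcal F$ the graph of a function $g\in\mathsf G(2,k)$, for suitable $H$ and $M$, with $\mathcal S$ lying locally below the graph. This change of coordinates maps $\mathsf A_\varepsilon$ into $\mathsf A_{C\varepsilon}$. Outside an event of arbitrarily small probability, $P$ lies over $[-1,1]^m$ in one of finitely many such charts, and has bounded density there. So it suffices to treat $P=(U,g(U))$.

Consider the $2^m$ cubes $Q$ that are products of the intervals $[h,2h]$ and $[-2h,-h]$, and take $\delta=C_1h^2$. Suppose each layer $\Lambda(U+Q,g,\delta)$ contains a point of $\mathcal Y$. For small $h$ these points are data. They lie within $Ch$ of $P$ and within $Ch^2$ of the tangent plane at $P$. The convex hull of their horizontal coordinates contains $U+[-h,h]^m$, so the convex hull of their projections onto the tangent plane contains a ball of radius $h/2$ about $P$. Lemma A.3 gives $D(P)\le Ch^2$.

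Now take $h=t\varepsilon^{(k+1)/(k+2)}$, and apply (A.2) with $T\varepsilon$ in place of $\varepsilon$, where $T\ge1$. The probability that one of the layers is empty is at most
$$C\{\alpha_0(T)+T^{k+1}t^{-(k+2)}+o(1)\}.$$
This is made small by choosing first $T$ and then $t$ large. ∎

*Proof of Theorem* 3.1(b). Apply (A.4) with $g(x)=|x|^2/2$, $\gamma=2$, $Q=[0,h]^m$ and $\delta=C_1h^2$. For a constant $K$, each layer $\Lambda(x+Q,g,\delta)$ is contained in a box congruent to $[0,Kh]^m\times[0,Kh^2]$. By isotropy all such boxes have the same probability of being empty, and so this probability is at most $C\{\alpha(\mathcal Y,\varepsilon)+\varepsilon^dh^{-d-1}\}$.

Given $P$, place $2^m$ such boxes parallel to the tangent plane, beneath the cubes that are products of $[Kh,2Kh]$ and $[-2Kh,-Kh]$. Since the curvatures of $\mathcal F$ are bounded, the boxes lie in $\mathcal S$ if they are placed at depth $Ch^2$ and $h$ is small. If none is empty then $D(P)\le Ch^2$, by Lemma A.3. Choose $h$ so that this last bound equals $t$. ∎

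*Proof of Corollary* 3.2. The moved set always lies in a fixed cube $[-R,R)^d$ with $R>1$. Restrict $\mathcal Y_0$ to this cube and extend it periodically. The resulting set $\mathcal Y_*$ meets every cube of side $2\varepsilon$. If $O$ is a uniform rotation and $V$ is independent and uniform on $[-R,R)^d$, then $\mathcal Y=O^{-1}(\mathcal Y_*-V)$ is stationary and isotropic, with $\alpha(\mathcal Y,C\varepsilon)=0$.

Conditional on $V\in[0,1]^d$, an event of probability $(2R)^{-d}$, the set $\mathcal Y\cap\mathcal S$ is the sample of the corollary, expressed in coordinates attached to $\mathcal S$. Theorem 3.1(b) therefore gives $\Pr\{D(P)>t\}\le C\varepsilon^dt^{-(d+1)/2}$ for $t\le t_0$. Also $D(P)\le C\varepsilon$ with probability 1, because the boxes in the preceding proof cannot be empty when $h$ is a large multiple of $\varepsilon^{1/2}$. Since $(d+1)/2>1$, integrating the tail bound gives $E\{D(P)\}\le C\varepsilon^{2d/(d+1)}$. ∎

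### A.3. Upper bounds in Theorem 3.3

The following deterministic bound is of a known type; compare [9]. Divide $x+[-h,h]^m$ into $J^m$ equal cubes $Q$, where $J$ depends only on $\gamma$ and $d$ and is sufficiently large. If every layer $\Lambda(Q,g,\delta)$ contains a data point, then
$$|\hat g(x)-g(x)|\le C(\delta+h^\gamma). \tag{A.13}$$

To see this, let $p_0$ be the Taylor polynomial of $g$ at $x$ of degree $\lceil\gamma\rceil-1$, so that $|g-p_0|\le e_0=Ch^\gamma$ on $x+[-h,h]^m$. The polynomial $p_0+e_0$ satisfies the constraints of Section 2.3. Let $p$ be any polynomial that satisfies them and has no larger integral, and put $q=p-p_0+e_0+\delta$. Then $q$ has mean at most $2e_0+\delta$, and is nonnegative at some point of each cube $Q$. Write $\|q\|$ for its supremum norm. Equivalence of norms on polynomials of bounded degree gives $q\ge-C\|q\|/J$, and hence
$$\|q\|\le C\,\mathrm{mean}\,|q|\le C(2e_0+\delta)+C\|q\|/J,$$
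with $C$ independent of $J$. For large $J$ we obtain $\|q\|\le C(\delta+h^\gamma)$. This shows that a minimiser exists, and proves (A.13).

For part (a), take $h=h_1$ and $\delta=th^\gamma$ with $t$ large, and apply (A.2) to each of the $J^m$ cubes, with $T\varepsilon$ in place of $\varepsilon$. The probability that some layer is empty at $x=U$ is at most $C\{\alpha_0(T)+T^{k+1}/t+o(1)\}$. This is made small by choosing first $T$ and then $t$ large.

For part (b), take $h=t\max(h_1,h_2)$ and $\delta=Ch^\gamma$. If $k=0$ or $\gamma=2$ then $\max(h_1,h_2)^\gamma=\varepsilon$, and (A.1) bounds the probability of an empty layer at $x=0$ by $C\{\alpha_0(T)+Tt^{-\gamma}\}$. In the other cases (A.3) bounds it by
$$C\{\alpha_0(T)+T^{k+1}t^{-(\gamma+k)}+(T/t^2)^\beta+T/t^2\}.$$
Both bounds are made small in the same way as before.

For part (c), we have $\alpha(\mathcal Y,\varepsilon)=0$. Take $h=h_3$, $\delta=th^\gamma$ and $Q=[0,h/J]^m$. Let $Z$ be the Lebesgue measure of the set of $x\in[-2,2]^m$ for which $\mathcal Y$ misses $\Lambda(x+Q,g,\delta)$. If the hypothesis of (A.13) fails at some point of $[-1,1]^m$, then the layer over some cube of side $2h/J$ is empty, and so $Z\ge(h/J)^m$. By (A.4) and Markov's inequality, this has probability at most
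$$Ch^{-m}\,\varepsilon^d/(h^m\delta)=C/t.\qquad∎$$

### A.4. Lower bounds in Theorem 3.3

Tile $\mathbb R^m$ by half-open cubes $Q_i$ of side $h\le1$ with centres $x^{(i)}$, where $x^{(0)}=0$. Call $x^{(i)}+[-h/4,h/4]^m$ the *core* of $Q_i$. Let $\phi$ be smooth, with $0\le\phi\le1$, supported in $(-\frac12,\frac12)^m$ and equal to 1 on $[-\frac14,\frac14]^m$. For $\omega_i\in\{0,1\}$ put
$$g_\omega(x)=g_0(x)-c_0h^\gamma\sum_i\omega_i\,\phi\{(x-x^{(i)})/h\}.$$
If $c_0\in(0,1)$ is a sufficiently small constant then every $g_\omega$ belongs to $\mathsf G$.

Say that $Q_i$ is *blind* if $\mathcal Y$ misses $\Lambda(Q_i,g_0,h^\gamma)$. This event depends only on $\mathcal Y$, and when it occurs the data do not depend on $\omega_i$. Let the $\omega_i$ be independent fair coin tosses, independent of $(\mathcal Y,U)$. Condition on $\mathcal Y$, on $U$, and on all the tosses except that belonging to one blind cube. Then at any given point of the core of that cube, any estimator errs by at least $c_0h^\gamma/2$ with probability at least $\frac12$.

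We now average over $\omega$, noting that $U$ lies in a core with probability bounded away from zero. A lower bound of order $h^\gamma$ follows if there is a process for which, with probability bounded away from zero, any given cube is blind in part (a), the cube $Q_0$ is blind in part (b), and some cube inside $[-1,1]^m$ is blind in part (c).

*Step 1: the bound $h_1^\gamma$ in parts* (a) *and* (b). Let $\mathcal Y$ be the lattice $\varepsilon\mathbb Z^d$, shifted uniformly at random. Since $g_0$ depends only on $x_1$, the projection of $\Lambda(Q_i,g_0,h^\gamma)$ onto the coordinates $(x_1,y)$ has volume $h^{k+\gamma}$. The projection of $\mathcal Y$ is a stationary lattice of intensity $\varepsilon^{-k-1}$. So with $h=h_1/2$, each cube is blind with probability at least $1-2^{-k-\gamma}\ge\frac12$. When $k=m$ no projection is needed, and the argument applies to any stationary process of intensity at most $\nu$.

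*Step 2: the bound $\varepsilon^{\gamma/2}$ in part* (b). Use the same lattice, with $h=c\varepsilon^{1/2}$. The layer over $Q_0$ lies in the slab $|y|\le Ch^2$. For small $c$ the lattice misses this slab with probability at least $\frac12$.

*Step 3: the logarithm in part* (b). Let $k=1$ and $\gamma>2$, so that $g_0(x)=Hx_1^2/2$ with $H$ a nonzero scalar. Put $\lambda=\min(\gamma-2,1)/8$ and
$$h=c\{\varepsilon\log(1/\varepsilon)\}^{1/2},\qquad\ell=\varepsilon\lceil\varepsilon^{\lambda-1/2}\rceil,\qquad n=\lfloor\tfrac12\lambda\log_2(1/\varepsilon)\rfloor .$$
For small $\varepsilon$ we have $\ell\le h$ and $h^\gamma\le\ell^2$. For real $s$ let $b_1,b_2,\ldots$ be the binary digits of the fractional part of $s/\ell$, and define
$$f(s)=|H|h\ell\sum_{j\ge1}\Bigl(\frac{2j}n-1\Bigr)b_j2^{-j}.$$
We displace the columns of the lattice according to this function of period $\ell$:
$$\mathcal Y=V+\{(x,y):x\in\varepsilon\mathbb Z^m,\ y\in f(x_1)+\varepsilon\mathbb Z\},$$
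where $V$ is uniform on $[0,\ell)\times[0,\varepsilon)^m$. This process is stationary, and has exactly one point in every translate of $[0,\varepsilon)^d$.

Let $|\vartheta|\le1$, and choose $i\in\{0,\ldots,n\}$ with $|2i/n-1-\vartheta|\le1/n$. On any one period,
$$f(s)-|H|h\vartheta s=\text{const.}+|H|h\ell\sum_{j\ge1}\Bigl(\frac{2j}n-1-\vartheta\Bigr)b_j2^{-j}.$$
Once the first $i$ digits are fixed, the series varies by at most
$$n^{-1}\sum_{j>i}\{2(j-i)+1\}2^{-j}=5\cdot2^{-i}/n .$$
Hence the values of $f(s)-|H|h\vartheta s$ on that period lie in at most $2^n$ intervals, of total length at most $5|H|h\ell/n$.

Condition on the horizontal part of $V$. The cube $Q_0$ is blind unless the last coordinate of $V$ belongs, modulo $\varepsilon$, to the set
$$W=\bigl\{\tfrac12H(s+V_1)^2-f(s)-t:\ |s+V_1|\le h/2,\ 0\le t\le h^\gamma\bigr\}.$$
The range of $s$ meets at most $Ch/\ell$ periods. On each of them the quadratic term is within $C\ell^2$ of an affine function of slope $|H|h\vartheta$, for some $|\vartheta|\le1$. Thus $W$ is covered by intervals of total length at most
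$$C\,\frac h\ell\Bigl(\frac{h\ell}n+2^n\ell^2\Bigr)=C\Bigl(\frac{h^2}n+2^nh\ell\Bigr)\le Cc^2\varepsilon+o(\varepsilon).$$
The last coordinate of $V$ is uniform on $[0,\varepsilon)$. So for small $c$, the cube $Q_0$ is blind with probability at least $\frac12$. Together with Steps 1 and 2, this proves part (b).

*Step 4: part* (c). If $\gamma=2$ then $h_3^\gamma=\varepsilon$, and the bound follows from Step 2. Let $\gamma>2$, and put
$$N=\lceil h_3/\varepsilon\rceil,\qquad h=N\varepsilon/2,\qquad q_0=\lfloor\varepsilon/(4h^\gamma)\rfloor .$$
Then $N\to\infty$ and $q_0\to\infty$, while $q_0N^{-m}$ is of exact order $\varepsilon^dh^{-\gamma-m}$, that is, of exact order $h^m$.

Tile $\mathbb R^m$ by half-open *blocks* of side $N\varepsilon$, the tiling being shifted uniformly at random. Independently for each block choose $\theta$ uniform on $[0,1)^m$ and $v$ uniform on $[0,1)$. Over the block with lowest corner $a$, place the points
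$$\bigl(a+\varepsilon j,\ g_0(\varepsilon j)+\varepsilon(\theta\cdot j+v+i)\bigr),\qquad j\in\{0,\ldots,N-1\}^m,\quad i\in\mathbb Z .$$
This defines a stationary process with exactly one point in every translate of $[0,\varepsilon)^d$.

Since $g_0$ is quadratic, the heights of these points above the graph of $g_0$ are $\varepsilon(\theta'\cdot j+v'+i)$, where $\theta'=\theta-Ha$ and $v'=v-g_0(a)/\varepsilon$. Given the tiling, $\theta'$ and $v'$ are uniform modulo 1, and are independent of each other and between blocks. Call $\theta'$ *resonant* if
$$|\theta'-p/q|_\infty\le(4mNq)^{-1}\quad\text{for some }p\in\mathbb Z^m\text{ and some integer }1\le q\le q_0 .$$
In that case the numbers $\theta'\cdot j$ lie, modulo 1, in $q$ intervals of total length at most $\frac14$. Lengthening each interval by $h^\gamma/\varepsilon$ adds at most $\frac14$. So, with probability at least $\frac12$ over $v'$, the layer of thickness $h^\gamma$ over the block is empty.

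By Dirichlet's theorem, the cubes with centres $p/q$ and half-sides $2q_0^{-1/m}/q$, for $q\le q_0$, cover the torus $\mathbb R^m/\mathbb Z^m$. By Vitali's covering lemma they include a disjoint subfamily of total measure at least $3^{-m}$. Shrink each member of this subfamily about its centre by the factor $q_0^{1/m}/(8mN)$, which is less than 1 for small $\varepsilon$. The shrunken cubes consist of resonant points. Hence $\theta'$ is resonant with probability at least $cq_0N^{-m}\ge ch^m$.

At least $ch^{-m}$ blocks lie inside $[-1,1]^m$. Given the tiling they have empty layers independently, each with probability at least $ch^m$. So with probability bounded away from zero one of them has an empty layer. That block has side $2h$ and therefore contains one of the cubes $Q_i$, which is then blind. This proves part (c). ∎

## REFERENCES

[1] E. Aamari, C. Aaron, C. Levrard, Minimax boundary estimation and estimation with boundary, Bernoulli 29 (2023) 3334–3368.

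[2] I. Bárány, The chance that a convex body is lattice-point free: a relative of Buffon's needle problem, Random Structures Algorithms 30 (2007) 414–426.

[3] I. Bárány, D.G. Larman, The convex hull of the integer points in a large ball, Math. Ann. 312 (1998) 167–181.

[4] I. Bárány, J. Matoušek, The randomized integer convex hull, Discrete Comput. Geom. 33 (2005) 3–25.

[5] H.N. Binh, M. Reitzner, Expected mean width of the randomized integer convex hull, arXiv:2003.06864, 2020.

[6] A. Cholaquidis, R. Fraiman, G. Lugosi, B. Pateiro-López, Set estimation from reflected Brownian motion, J. Roy. Statist. Soc. Ser. B 78 (2016) 1057–1078.

[7] A. Córdoba, The Kakeya maximal function and the spherical summation multipliers, Amer. J. Math. 99 (1977) 1–22.

[8] D.J. Daley, D. Vere-Jones, An Introduction to the Theory of Point Processes, Vol. I, 2nd Edition, Springer-Verlag, New York, 2003.

[9] H. Drees, N. Neumeyer, L. Selk, Estimation and hypotheses testing in boundary regression models, Bernoulli 25 (2019) 424–463.

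[10] H. Edelsbrunner, D.G. Kirkpatrick, R. Seidel, On the shape of a set of points in the plane, IEEE Trans. Inform. Theory 29 (1983) 551–559.

[11] P. Hall, B.U. Park, S. Stern, On polynomial estimators of frontiers and boundaries, J. Multivariate Anal. 66 (1998) 71–98.

[12] P. Hall, B.U. Park, B.A. Turlach, Rolling-ball method for estimating the boundary of the support of a point-process intensity, Ann. Inst. H. Poincaré Probab. Statist. 38 (2002) 959–971.

[13] P. Hall, M. Raimondo, On global performance of approximations to smooth curves using gridded data, Ann. Statist. 26 (1998) 2206–2217.

[14] W. Härdle, B.U. Park, A.B. Tsybakov, Estimation of non-sharp support boundaries, J. Multivariate Anal. 55 (1995) 205–218.

[15] M. Jirak, A. Meister, M. Reiß, Adaptive function estimation in nonparametric regression with one-sided errors, Ann. Statist. 42 (2014) 1970–2002.

[16] U. Keich, On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$, Bull. London Math. Soc. 31 (1999) 213–221.

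[17] D.G. Kendall, On the number of lattice points inside a random oval, Quart. J. Math. Oxford 19 (1948) 1–26.

[18] A.P. Korostelev, A.B. Tsybakov, Minimax Theory of Image Reconstruction, Lecture Notes in Statistics, Vol. 82, Springer-Verlag, Berlin, 1993.

[19] A. Rodríguez Casal, Set estimation under convexity type assumptions, Ann. Inst. H. Poincaré Probab. Statist. 43 (2007) 763–774.

[20] K.F. Roth, On a problem of Heilbronn, II, Proc. London Math. Soc. (3) 25 (1972) 193–212.

[21] E. Sawyer, Families of plane curves having translates in a set of measure zero, Mathematika 34 (1987) 69–76.

[22] A. Xia, J.E. Yukich, Normal approximation of Gibbsian sums in geometric probability, arXiv:1409.6380, 2014.
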